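# Chat-Driven Personalization Can Require a Tower of Prompts

Claude

*Autonomous unpublished manuscript*

**Abstract.** ChatMPC tunes a controller from prompts that reveal the signs of the gradient of a user's objective. Each parameter has its own update size, which shrinks whenever its sign flips. This loop has been reported to converge exponentially for convex objectives. We determine its actual worst-case behavior. For convex objectives with Lipschitz gradient and a unique minimizer, it always converges. If the objective is also strongly convex, then from almost every initial point the error after $\tau$ prompts is $O(\rho^{\log^*\tau})$ for some $\rho<1$, where $\log^*$ is the iterated logarithm. With two or more parameters, no tuning improves the form of this bound. With exactly two parameters and condition number $\kappa>1$, the sharp base is $\rho=(\kappa-1)/(\kappa+1)$. We also give a quadratic with a $3\times3$ integer Hessian on which halving from equal update sizes has error $\Theta(2^{-\log^*\tau})$, for almost every initial point in an open set. Accuracy $\epsilon$ then requires a number of prompts equal to a tower of exponentials of height $\log_2(1/\epsilon)+O(1)$.

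## I. Introduction

A controller that is tuned through conversation is useful only if the conversation is short. In the ChatMPC framework of Miyaoka, Inoue, and Maestre [1], each prompt says which parameters should increase and which should decrease. Every parameter then moves by its own update size, and that size is reduced by a fixed factor when the requested direction reverses. Theorem 1 of [1] asserts exponential convergence whenever the prompts follow the gradient signs of a convex objective with a unique minimizer.

The argument in [1] treats one parameter and is then applied to each component separately. This is legitimate for separable objectives. In general, however, the best value of one parameter depends on the others. A parameter can use up its update size while oscillating around a temporary target, and then have to travel to a new one. We ask how many prompts this can cost.

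Reducing a step at sign changes goes back to Kesten [2]. Plakhov and Cruz [3] studied a multiplicative version for scalar noisy problems. The rule of [1] is essentially Rprop [4] without step increases. Linear rates are known for sign descent when the step is scaled by the norm of the gradient [5], [6], but prompts do not reveal that norm. The closest analysis we know is that of Anikin et al. [7], who shrink all steps on a predetermined geometric schedule. They show that their method can stop at a wrong point, and they characterize the quadratics on which it always succeeds.

Unlike that method, the ChatMPC loop reaches the minimizer of every convex objective with Lipschitz gradient and a unique minimizer (Theorem 1). It can, however, be slower than any rate described by a fixed number of logarithms. For smooth strongly convex objectives, and outside a null set of initial points, we prove the following.

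1. The number of prompts needed for accuracy $\epsilon$ is at most a tower of height $O(\log(1/\epsilon))$ (Theorem 2).
2. With at least two parameters, such a tower is necessary for some objective and an open set of initial points. This holds for every tuning and every condition number $\kappa>1$. For two parameters, the upper and lower heights agree up to an additive constant (Theorem 3).
3. For halving from equal update sizes, a tower occurs on one explicit quadratic in three parameters (Theorem 4). With a common decay factor, it cannot occur on a quadratic in two (Corollary 1).

In particular, Theorem 1 of [1] is false for two or more parameters. We are not aware of an earlier rate for this rule on general nonseparable objectives.

Section II describes the loop, and Section III proves the upper bounds. Section IV constructs the two slow users. Section V discusses the scope of the results.

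## II. The Personalization Loop

The plant and the controller affect the loop only through the user's opinion of the parameter $\theta\in\mathbb R^q$. It therefore suffices to describe the user and the interpreter.

### A. User

We use the gradient oracle of [1], with a smoothness condition added.

**Assumption 1 (Smooth Gradient Oracle).** The objective $J:\mathbb R^q\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a unique minimizer $\theta^*$. The $\tau$-th prompt yields
$$s(\tau)=-\operatorname{sgn} g(\tau),\qquad g(\tau):=\nabla J(\theta(\tau)).$$

We normalize $\theta^*=0$ and $J(0)=0$, and write $J_\tau=J(\theta(\tau))$. The Bregman divergence satisfies the standard inequality [8]
$$B(x,y):=J(x)-J(y)-\nabla J(y)^\top(x-y)\ \ge\ \frac{\|\nabla J(x)-\nabla J(y)\|^2}{2L}.\tag{1}$$

### B. Interpreter

A *tuning* consists of decay factors $\gamma\in(0,1)^q$ and initial update sizes $\eta(0)\in(0,\infty)^q$. Component $i$ *flips at* $\tau\ge1$ if $s_i(\tau)s_i(\tau-1)=-1$. The update of [1] is
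$$\theta(\tau+1)=\theta(\tau)+v(\tau),\qquad v_i(\tau)=s_i(\tau)\eta_i(\tau),$$
$$\eta_i(\tau)=\begin{cases}\gamma_i\,\eta_i(\tau-1)&\text{if } i\text{ flips at }\tau,\\ \eta_i(\tau-1)&\text{otherwise.}\end{cases}$$

An orbit is *tie-free* if $g_i(\tau)\ne0$ for all $i$ and $\tau$.

**Remark 1.** For a strictly convex $J$ and a fixed tuning, almost every $\theta(0)$ gives a tie-free orbit. Indeed, the closed set $\{\partial_iJ=0\}$ meets each line parallel to the $i$-th axis at most once, so it is null. Moreover, $\theta(\tau)-\theta(0)$ lies in a countable set that depends only on the tuning.

The next lemma is the scalar argument of [1], in the form needed here.

**Lemma 1 (Fixed Target).** Suppose that $s_i(\tau)=-\operatorname{sgn}(\theta_i(\tau)-\xi)\ne0$ for $T\le\tau\le T+N$, and that $|\theta_i-\xi|\le\eta_i/\gamma_i$ at time $T$. Then this inequality holds on the whole interval, and
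$$\eta_i(T+N)\le\gamma_i^{\lfloor N/m\rfloor}\eta_i(T),\qquad m=\lceil1/\gamma_i\rceil.$$

*Proof.* A step without a flip reduces the error and keeps $\eta_i$. After a step with a flip, the error is less than the old update size, which equals the new size divided by $\gamma_i$. Finally, $m$ consecutive steps without a flip would cover the whole error, which is impossible. ∎

### C. Iterated Logarithms

Let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ to a value at most $1$. Replacing $x$ by a fixed positive multiple or power changes $\log^*x$ by $O(1)$. We use two facts about sequences $T_n\ge1$.

- **(G1)** If $T_{n+1}\le\exp(CT_n^2)$ for all large $n$, then $\log^*T_n\le n+O(1)$.
- **(G2)** If $T_n\to\infty$ and $T_{n+1}\ge\exp(c\sqrt{T_n})$ for all large $n$, then $\log^*T_n\ge n-O(1)$.

For (G1), the sequence $U_n=\max(T_n,K)^3$ with $K$ large eventually satisfies $U_{n+1}\le2^{U_n}$. For (G2), the sequence $U_n=T_n^{1/3}$ eventually satisfies $U_{n+1}\ge2^{U_n}$.

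Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, may depend on $J$, the tuning, and $\theta(0)$. They never depend on time.

## III. Convergence of the Loop

This section shows that the loop converges and bounds how long it can take.

### A. Global Convergence Analysis

The objective can increase only when some component overshoots, and the overshooting steps have finite total length. To quantify this, define
$$d(\tau)=\sum_{i=1}^q|g_i(\tau+1)v_i(\tau)|.$$

**Lemma 2 (Basic Estimates).** Under Assumption 1, every orbit is bounded, $J_\tau$ converges, and for $T\le T'$,
$$J_{T'}+\sum_{\tau=T}^{T'-1}d(\tau)\le J_T+C\|\eta(T)\|^2.\tag{2}$$
If the orbit is tie-free, then
$$\eta_i(\tau)\le C/(\tau+1),\tag{3}$$
and every component flips in $(T,e^{CT}]$ for each $T\ge1$.

*Proof.* Let $b(\tau)$ agree with $v(\tau)$ in the components that flip at $\tau+1$, and vanish in the others. Summing a geometric series in each component gives
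$$\sum_{\tau\ge T}\|b(\tau)\|\le C\|\eta(T)\|.$$

A component that does not flip has $g_i(\tau+1)v_i(\tau)\le0$. Convexity therefore gives $J_{\tau+1}\le J(\theta(\tau)+b(\tau))$. By (1), $\|\nabla J\|^2\le2LJ$, so $\sqrt J$ is Lipschitz. Hence $J_\tau$ is bounded. The orbit is then bounded, because a convex function with a unique minimizer has bounded sublevel sets.

A component that flips has $|g_i(\tau+1)|\le|g_i(\tau+1)-g_i(\tau)|$. Thus
$$J_{\tau+1}-J_\tau\le g(\tau+1)^\top v(\tau)\le-d(\tau)+2L\|\eta(\tau)\|\,\|b(\tau)\|.$$
The last term is summable, so $J_\tau$ converges. Summation gives (2).

Now suppose that the orbit is tie-free, and let $W$ be its diameter. Component $i$ can make at most $W/h$ steps of a given size $h$, since these steps are consecutive and have the same direction. Summing over the sizes used up to time $\tau$ gives
$$\tau+1\le\frac{W}{(1-\gamma_i)\eta_i(\tau)},$$
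which is (3). Also, component $i$ flips within $W/\eta_i(T)+1$ steps after $T$, and $\eta_i(T)\ge\gamma_i^T\eta_i(0)$. ∎

**Theorem 1 (Global Convergence).** Under Assumption 1, $\theta(\tau)\to\theta^*$ for every tuning and every $\theta(0)$.

*Proof.* We use a cluster-point argument in the spirit of those for random Bregman projections [9]. By Lemma 2, $\sum_\tau d(\tau)<\infty$, and
$$B(\theta(\tau),\theta(\tau+1))\le J_\tau-J_{\tau+1}+d(\tau)\to0.$$
Hence $g(\tau+1)-g(\tau)\to0$ by (1).

Suppose that $\theta(T_k)\to y$ along a sequence $T_k\to\infty$, with $p=\nabla J(y)\ne0$. Let $m$ be the smallest nonzero $|p_i|$. For large $k$, let $[T_k,T_k']$ be the longest interval starting at $T_k$ on which $\|g-p\|<m/2$. This interval is finite, since otherwise a component with $p_i\neq0$ would move forever at a constant nonzero velocity.

On this interval, $|p_i|\le2|g_i|$ for all $i$. Therefore
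$$|p^\top(\theta(T_k')-\theta(T_k))|\le2\sum_{\tau\ge T_k}d(\tau)\to0.$$
Since $J_\tau\to J(y)$, it follows that $B(\theta(T_k'),y)\to0$. Then $g(T_k')\to p$, and so $g(T_k'+1)\to p$. This contradicts the maximality of the interval. Every cluster point is thus the minimizer. ∎

### B. Iterated-Logarithm Convergence Analysis

To obtain a rate, we add a curvature condition.

**Assumption 2 (Strong Convexity).** $J$ is $\mu$-strongly convex with $0<\mu<L$. We write
$$\kappa=\frac L\mu,\qquad a=\frac{\kappa-1}{\kappa+1}.$$

Under this assumption, $B(x,y)\ge\mu\|x-y\|^2/2$ and $\|\nabla J\|^2\ge2\mu J$. We also use a theorem of de Klerk, Glineur, and Taylor [10, Theorem 1.2]: for such a $J$, if $w$ minimizes $J$ on the line $u+\mathbb R\nabla J(u)$, then
$$J(w)-\min J\le a^2\,(J(u)-\min J).\tag{4}$$

**Theorem 2 (Iterated-Logarithm Convergence).** Under Assumptions 1 and 2, every tie-free orbit satisfies
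$$\|\theta(\tau)-\theta^*\|\le C\rho^{\log^*\tau},\qquad \rho=\sqrt{1-(33\kappa)^{-q}}.$$
For $q=2$, the bound holds with $\rho=a$.

*Proof.* We first show that the objective contracts once all components have flipped, and then count the time this takes.

*Step 1: contraction in any dimension.* Suppose that $T\ge1$ and that every component flips in $(T,T']$. Put $p=g(T)$ and $D=\sum_{\tau=T}^{T'-1}d(\tau)$. Let $\tau_i\in(T,T']$ be the first time after $T$ at which $|g_i-p_i|\ge|p_i|/2$. Relabel the components so that $\tau_1\le\dots\le\tau_q$, and set $P_k=\sum_{j\le k}p_j^2$.

Fix $k$, and put
$$\tau=\tau_k-1,\qquad z=\theta(\tau)-\theta(T),\qquad B_k=B(\theta(\tau),\theta(T)).$$
For $j\ge k$, we have $|g_j|\ge|p_j|/2$ on $[T,\tau]$, so $\sum_{j\ge k}|p_jz_j|\le2D$. By (2) and (3),
$$B_k\le2D+\sqrt{P_{k-1}}\,\|z\|+O(T^{-2})\le2D+\frac{P_{k-1}}\mu+\frac{B_k}2+O(T^{-2}).$$
Moreover, $|p_k|/2\le\|g(\tau)-p\|+L\|\eta(T)\|$. Together with (1), this gives
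$$p_k^2\le16LB_k+O(T^{-2})\le32\kappa P_{k-1}+64LD+O(T^{-2}).$$
Consequently,
$$P_k+2\mu D\le33\kappa\,(P_{k-1}+2\mu D)+O(T^{-2}).$$
Iterating from $P_0=0$ and using $P_q\ge2\mu J_T$, we obtain $D\ge(33\kappa)^{-q}J_T-O(T^{-2})$. By (2),
$$J_{T'}\le\bigl(1-(33\kappa)^{-q}\bigr)J_T+O(T^{-2}).\tag{5}$$

*Step 2: contraction in the plane.* Let $\{i,j\}=\{1,2\}$. Suppose that $i$ flips at $T$ and that $j$ flips in $(T,T']$. We claim that
$$J_{T'}\le a^2J_T+Ch,\qquad h=\|\eta(T-1)\|.\tag{6}$$
Let $\sigma_2$ be the first flip of $j$ after $T$, and let $\sigma_1$ be the last flip of $i$ in $[T,\sigma_2)$. Put $y=\theta(\sigma_1)$ and $z=\theta(\sigma_2-1)$. The two flips imply $\partial_iJ(y)=O(h)$ and $\partial_jJ(z)=O(h)$. Since $s_i$ is constant on $[\sigma_1,\sigma_2-1]$, we also have $\partial_iJ(z)(z_i-y_i)\le0$.

Let $u$ minimize $J$ on $y+\mathbb Re_i$, and let $w$ minimize $J$ on $u+\mathbb Re_j$. Strong convexity gives $u_i-y_i=O(h)$. The gradient at $u$ is parallel to $e_j$, so (4) gives $J(w)\le a^2J(y)$. All these points lie in a fixed bounded sublevel set. By convexity,
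$$\begin{aligned}J(z)&\le J(w)+\partial_iJ(z)(z_i-y_i)+\partial_iJ(z)(y_i-u_i)+\partial_jJ(z)(z_j-w_j)\\&\le a^2J(y)+O(h).\end{aligned}$$
Applying (2) on $[T,\sigma_1]$ and on $[\sigma_2-1,T']$ proves (6).

*Step 3: counting time.* In general dimension, let $T_0=2$, and let $T_{n+1}$ be the first time by which every component has flipped after $T_n^2$. In the plane, let $T_0\ge2$ be a flip time of component 1. Alternating between components 2 and 1, let $T_{n+1}$ be the first flip after $T_n^2$ of the component whose turn it is.

In both cases, Lemma 2 gives $T_n^2<T_{n+1}\le\exp(CT_n^2)$. By (5) or (6),
$$J_{T_{n+1}}\le\rho^2J_{T_n}+O(2^{-2^n}),$$
so $J_{T_n}=O(\rho^{2n})$. For $T_n\le\tau<T_{n+1}$, inequality (2) gives $J_\tau=O(\rho^{2n})$, and (G1) gives $\log^*\tau\le n+O(1)$. Strong convexity completes the proof. ∎

**Corollary 1 (Planar Quadratics).** Let $q=2$, $\gamma_1=\gamma_2$, and $J(\theta)=\frac12\theta^\top H\theta$ with $H$ positive definite. Then every tie-free orbit satisfies $\|\theta(\tau)\|=O(\tau^{-c})$ for some $c>0$.

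*Proof.* If $H_{12}=0$, Lemma 1 applies to each component from its first flip onward. Suppose that $H_{12}\neq0$. Since $g(\tau+1)=g(\tau)+Hv(\tau)$, and $g_i$ and $v_i$ have opposite signs,
$$i\text{ can flip at }\tau+1\text{ only if }v_i(\tau)\,(Hv(\tau))_i>0.\tag{7}$$
Let $n_i(\tau)$ count the flips of component $i$. The ratio $u=v_1/v_2$ equals $u(0)(-\gamma_1)^{n_1-n_2}$, and
$$v_1(Hv)_1=v_2^2\,u\,(H_{11}u+H_{12}).$$
This is negative when $n_1-n_2$ equals a large integer of the appropriate parity. By (7), $n_1-n_2$ never exceeds that integer. By symmetry, $|n_1-n_2|$ is bounded.

Let $T_0$ be a flip time of component 1. Alternating between the components, let $T_{k+1}$ be the first flip after $T_k$ of the component whose turn it is. Then $k/2-1\le n_i(T_k)\le C(k+1)$. By (2) and (6), $J_\tau=O(e^{-ck})$ on $[T_k,T_{k+1})$. By (3), $T_{k+1}\le e^{C(k+1)}$. These two bounds give the claim. ∎

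## IV. Worst-Case Users

This section shows that the iterated logarithm in Theorem 2 is unavoidable. Both examples use the same mechanism. While one component makes a journey of $N$ steps, another oscillates around a fixed target, and its update size falls by a factor $e^{-cN}$. That component must make the next journey, which therefore takes exponentially longer.

### A. A User with Two Coupled Parameters

In the first example, the loop follows exact alternating minimization, with one level of the tower for each coordinate step.

**Theorem 3 (Sharpness for Every Tuning).** Let $q\ge2$ and $\kappa>1$, and fix any tuning. There are an objective satisfying Assumptions 1 and 2 with $L/\mu=\kappa$, and a nonempty open set of initial points, such that every tie-free orbit starting in this set satisfies
$$\|\theta(\tau)-\theta^*\|=\Theta\!\left(\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^{\log^*\tau}\right).$$

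*Proof.* It suffices to treat $q=2$. For larger $q$, we add $\frac12\sum_{k>2}\theta_k^2$, and the extra components converge exponentially by Lemma 1. We may also assume that $\eta(0)$ is as small as we wish, because replacing $J$ by $R^2J(\cdot/R)$ multiplies all lengths by $R$. The upper bound is Theorem 2, so only the lower bound remains.

*Step 1: a base function.* Let $K$ be a large absolute constant. Set $F(0)=0$ and, for $x\ne0$,
$$F(x)=\tfrac12\|x\|^2-(a-\delta(x))\,x_1x_2,\qquad\delta(x)=\frac a{K^2+\ln^2\|x\|}.$$
Differentiation gives $\|x\|\,\|\nabla\delta\|\le\delta/K$ and $\|x\|^2\|\nabla^2\delta\|\le C_0\delta/K$, with $C_0$ absolute. Hence, for large $K$,
$$\|\nabla^2F(x)-I\|\le a-\delta(x)/2\qquad(x\ne0).\tag{8}$$

For $\{i,j\}=\{1,2\}$, we have $\partial_iF=x_i(1+x_j\partial_i\delta)-(a-\delta)x_j$. Thus, if $x_j>0$ and $\partial_iF(x)=0$, then
$$a/2\le a-2\delta(x)\le x_i/x_j\le a.\tag{9}$$

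Let $(i_n,j_n)$ equal $(1,2)$ for even $n$ and $(2,1)$ for odd $n$. Let $y^0$ minimize $F$ on the line $x_2=1$, and let $y^{n+1}$ minimize $F$ on $y^n+\mathbb Re_{j_n}$. Then $\partial_{i_n}F(y^n)=0$. With $\ell_n=y^n_{j_n}$, the other coordinate is $y^n_{i_n}=\ell_{n+1}$.

By (9), $(a/2)^n\le\ell_n\le a^n$, so $\delta_n:=\delta(y^n)=\Theta((n+1)^{-2})$. This sequence is summable. A second use of (9) therefore gives $\ell_n=\Theta(a^n)$.

*Step 2: removing the coupling near each $y^n$.* The discs with centers $y^n$ and radii $R_n=(1-a)\ell_n/4$ are disjoint and avoid the origin. On the $n$-th disc, $\delta\ge\delta_n/2$.

We use a standard logarithmic cutoff. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $r=\|x-y^n\|$, put
$$Q_n(x)=F(y^n)+\nabla F(y^n)^\top(x-y^n)+\frac{r^2}2,\qquad\chi_n(x)=\chi\Bigl(\frac{\delta_n}K\ln\frac{R_n}r\Bigr),$$
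where $\chi_n(y^n)=1$. Define
$$J=F+\sum_{n\ge0}\chi_n\,(Q_n-F).$$

On the $n$-th disc, (8) gives $|Q_n-F|\le r^2/2$ and $\|\nabla(Q_n-F)\|\le r$. Also, $r\|\nabla\chi_n\|+r^2\|\nabla^2\chi_n\|\le C_1\delta_n/K$, with $C_1$ absolute. Hence, for large $K$,
$$\|\nabla^2J-I\|\le(1-\chi_n)\|\nabla^2F-I\|+\frac{2C_1\delta_n}K\le a-\frac{\delta_n}4+\frac{2C_1\delta_n}K\le a.$$
Outside the discs, (8) applies directly. Near the origin, $J=O(\|x\|^2)$ and $\nabla J=O(\|x\|)$. Thus $J$ is $C^1$, has minimizer $0$, and satisfies the assumptions with $\mu=1-a$ and $L=1+a$.

For a large constant $A$, put $r_n=e^{-A(n+1)^2}$. Then $r_n\le R_n$, and $J=Q_n$ on the square $S_n=\{\|x-y^n\|_\infty\le r_n\}$. In particular,
$$\partial_{i_n}J(x)=x_{i_n}-\ell_{n+1}\qquad(x\in S_n).\tag{10}$$
Apply (10) on $S_{n+1}$, and recall that $\partial_{j_n}J$ increases strictly in $x_{j_n}$. This gives
$$\operatorname{sgn}\partial_{j_n}J(x)=\operatorname{sgn}(x_{j_n}-\ell_{n+2})\qquad\text{whenever }|x_{i_n}-\ell_{n+1}|\le r_{n+1}.\tag{11}$$

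*Step 3: the orbit.* Let $\epsilon_0>0$ be small, depending on $\gamma$. We construct times $T_n$ at which, with $i=i_n$ and $j=j_n$,
$$|\theta_i-\ell_{n+1}|\le\frac{\eta_i}{\gamma_i}\le r_{n+1},\qquad|\theta_j-\ell_n|\le\frac{r_n}2,\qquad h_n:=\eta_j\le\epsilon_0r_{n+2}^3.\tag{12}$$
For small $\eta(0)$, these conditions hold at $T_0=0$ on a nonempty open set of initial points.

Assume (12), and write $h=h_n$ and $N=\lfloor r_n/(2h)\rfloor$. Since $r_n\ge h^{1/3}$, we have $N\ge h^{-2/3}/2-1$. During the next $N$ steps, component $j$ moves by at most $r_n/2$. By (10), component $i$ stays within $r_{n+1}$ of $\ell_{n+1}$. The orbit therefore remains in $S_n$, and Lemma 1 gives
$$|\theta_i-\ell_{n+1}|\le\eta_i/\gamma_i\le\exp(-h^{-1/2})\qquad\text{at time }T_n+N.$$
From then until time $T_n+3/h$, whatever the signs of component $i$ are,
$$|\theta_i-\ell_{n+1}|\le(1+3/h)\exp(-h^{-1/2})\le h^2\le r_{n+1}/2.$$

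Thus (11) applies throughout $[T_n,T_n+3/h]$. Component $j$ descends with constant step $h$ until it crosses $\ell_{n+2}$. Let $T_{n+1}$ be the time of this flip. The distance to be covered lies between $r_n$ and $3/2$, so $N<T_{n+1}-T_n\le3/h$.

At time $T_{n+1}$, we have $|\theta_j-\ell_{n+2}|\le h=\eta_j/\gamma_j\le r_{n+2}$ and
$$h_{n+1}\le\exp(-h_n^{-1/2})\le h_n^2\le\epsilon_0r_{n+3}^3.$$
This establishes (12) for $n+1$.

Finally, apply (G2) to $1/h_n$. Since $T_{n+1}\ge N\ge h_n^{-1/2}$, we obtain $\log^*T_n\ge n-O(1)$. For $T_n\le\tau<T_{n+1}$, it follows that
$$\|\theta(\tau)\|\ge\ell_{n+2}\ge ca^n\ge c'a^{\log^*\tau}.\qquad∎$$

### B. A Quadratic User with Three Parameters

A quadratic cannot switch its coupling off locally. With three parameters, however, two moving components can have exactly cancelling effects on the third. In the next example, the loop selects these cancelling velocities by itself, infinitely often. Let
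$$J(\theta)=\tfrac12\theta^\top H\theta=(\theta_1+\theta_2+\theta_3)^2+\theta_1^2-\theta_1\theta_3+\theta_3^2,\qquad H=\begin{bmatrix}4&2&1\\2&2&2\\1&2&4\end{bmatrix}.\tag{13}$$
This function is strongly convex and symmetric under exchanging components 1 and 3.

**Theorem 4 (A Tower on a Quadratic).** There is an absolute constant $\beta_0>0$ with the following property. Take the objective (13), with $\gamma_i=1/2$ and $\eta_i(0)=\eta_0$ for all $i$. Every tie-free orbit starting in the nonempty open set
$$g_2(0)>0,\qquad g_3(0)>0,\qquad2g_2(0)+g_3(0)+\eta_0<\beta_0\,\theta_1(0)\tag{14}$$
satisfies $\|\theta(\tau)\|=\Theta(2^{-\log^*\tau})$.

*Proof.* All constants in Steps 1–3 are absolute. From $g=H\theta$,
$$g_1=\tfrac12(3\theta_1+3g_2-g_3),\qquad\theta_3=\tfrac12(\theta_1+g_3-g_2).\tag{15}$$
The quantities $(\theta_1,g_2,g_3)$ are linear coordinates on $\mathbb R^3$, so the set (14) is nonempty. Define
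$$\Phi=2|g_2|+|g_3|.$$

*Step 1: two barriers.* By (14) and (15), all $g_i(0)$ are positive. Hence $v_i=-\eta_0(-1/2)^{n_i}$, where $n_i$ counts the flips of component $i$. Every velocity ratio is therefore an integer power of $-2$. In particular,
$$\eta_k\le\eta_l\quad\Longrightarrow\quad v_k/v_l\in[-1/2,1].$$
The flip criterion (7) holds for quadratics in any dimension.

We claim that, at all times,
$$\max(\eta_1,\eta_3)\le2\eta_2.\tag{16}$$
A first violation would require equality, followed by a flip of component 2. By symmetry, suppose that $\eta_1=2\eta_2\ge\eta_3$. Then $v_1=-2v_2$ and $v_3/v_2\le1$, so
$$(Hv)_2/v_2=2(-1+v_3/v_2)\le0.$$
By (7), component 2 cannot flip. This proves (16).

Call the state *locked* if $\eta_1=2\eta_2$. We have just shown that component 2 cannot flip in the step following a locked state.

The second barrier concerns component 3. If $\eta_1\le\eta_2=8\eta_3$, then $v_3/v_2=-1/8$ and $(Hv)_3/v_2=v_1/v_2+3/2>0$. By (7), component 3 cannot flip in the next step.

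*Step 2: approaching a locked state.* Suppose that $\eta_1\le\eta_2\le8\eta_3$ at time $T$. Put $M=\Phi(T)+\eta_2(T)$, and let $T_L\in(T,\infty]$ be the next locked time. By Step 1, $\eta_1\le\eta_2$ before $T_L$, and
$$\eta_2/8\le\eta_3\le2\eta_2\qquad\text{on }[T,T_L].\tag{17}$$
Write $\Lambda(\tau,\tau')=\sum_{\tau\le\sigma<\tau'}\eta_2(\sigma)$, and define $\alpha\in(0,1)$ by $32^{-\alpha}=37/38$. We show that, for finite $\tau\in[T,T_L]$,
$$\Phi(\tau)+\Lambda(\tau,T_L)\le CM\Bigl(\frac{\eta_2(\tau)}{\eta_2(T)}\Bigr)^{\alpha}.\tag{18}$$

Consider a step before $T_L$, and put $\nu=v_1/v_2\in[-1/2,1]$ and $\omega=v_3/v_2\in[-2,1]$. The increments satisfy $|\Delta g_2|\le6\eta_2$ and $|\Delta g_3|\le7\eta_2$. If neither component 2 nor component 3 flips, then
$$\frac{\Delta\Phi}{\eta_2}=-4(1+\nu+\omega)-\operatorname{sgn}(\omega)(2+\nu+4\omega)=\begin{cases}-2-3\nu,&\omega<0,\\-6-5\nu-8\omega,&\omega>0.\end{cases}$$
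In both cases, $\Delta\Phi\le-\eta_2/2$.

By (17), the sum of $\eta_2$ over the steps in $[\tau,T_L)$ that produce a flip of component 2 or 3 is at most $2\eta_2(\tau)+16\eta_3(\tau)\le34\eta_2(\tau)$. Consequently, for finite times $T\le\tau\le\tau'\le T_L$,
$$\Phi(\tau')+\tfrac12\Lambda(\tau,\tau')\le\Phi(\tau)+C\eta_2(\tau).\tag{19}$$

If $\eta_2(\tau')=\eta_2(\tau)/32$, then (17) forces both components 2 and 3 to flip in $(\tau,\tau']$. Both $g_2$ and $g_3$ then cross zero, so $\Phi(\tau)\le19\Lambda(\tau,\tau')$. By (19),
$$\Phi(\tau')\le\tfrac{37}{38}\Phi(\tau)+C\eta_2(\tau).$$
Hence $\Phi\le CM(37/38)^k$ at the first time in $[T,T_L]$, if there is one, at which $\eta_2=32^{-k}\eta_2(T)$. Applying (19) from the last such time not later than $\tau$ proves (18).

*Step 3: one level of the tower.* In the setting of Step 2, define
$$X=|\theta_1(T)|,\qquad\lambda=\frac{\eta_1(T)}{\eta_2(T)}\le1,\qquad\beta=\frac{M\lambda^\alpha}X.$$
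Assume that $X>0$ and $\beta\le\beta_0$, where $\beta_0$ is sufficiently small.

At the times before $T_L$ when $\eta_2=2^{-k}\eta_2(T)$, we have $\eta_1/\eta_2\le\min(1,2^k\lambda)$. By (18), the total distance traveled by component 1 is
$$\sum_{T\le\sigma<T_L}\eta_1(\sigma)\le CM\sum_{k\ge0}2^{-\alpha k}\min(1,2^k\lambda)\le CM\lambda^\alpha=C\beta X.\tag{20}$$
Since $\theta_1\to0$ by Theorem 1, $T_L$ must be finite.

Put $h=\eta_1(T_L)$. Then $h\le\lambda\eta_2(T)\le\beta X$ and $\eta_2(T_L)=h/2$. By (15), (18), and (20), at time $T_L$,
$$\Phi=O(\beta X),\qquad g_1=\tfrac32\theta_1(T)+O(\beta X),\qquad\theta_3=\tfrac12\theta_1(T)+O(\beta X).$$

Let $N=\lfloor X/(4h)\rfloor$ and $T'=T_L+N$, so that $N\ge X/(8h)\ge1/(8\beta)$. In a locked state, $|(Hv)_1|=|3v_1+v_3|\le4h$. Thus $N$ locked steps change $g_1$ by at most $X$, which is too little to flip component 1. Component 2 cannot flip either. The state therefore stays locked on $[T_L,T']$.

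On this interval, $\theta_1+2\theta_2$ is constant. Hence $g_3=4(\theta_3-\xi)$ for a fixed target $\xi=\theta_1(T)/2+O(\beta X)$. By (17), $\eta_3(T_L)\ge h/16$. Component 3 thus comes within one step of $\xi$ after at most $C\beta X/h\le N/2$ steps. Lemma 1 then gives
$$\eta_3(T')\le2^{-\lfloor N/4\rfloor}h,\qquad|\theta_3(T')-\xi|\le2h.$$

At time $T'$, we have $\eta_3\le\eta_2\le8\eta_1$. This is the hypothesis of Step 2 with components 1 and 3 exchanged. During the locked interval, each component moved by at most $X/4$. The new quantities therefore satisfy
$$X'=|\theta_3(T')|=\bigl(\tfrac12+O(\beta)\bigr)X,\qquad M'\le CX',\qquad\lambda'\le2^{1-\lfloor N/4\rfloor}.$$
For small $\beta_0$, it follows that
$$\beta'\le e^{-c/\beta}\le\beta/2.\tag{21}$$
Moreover, (18) and (20) give
$$X/2\le|\theta_1(\tau)|\le\|\theta(\tau)\|\le C(X+M)\qquad(T\le\tau\le T').\tag{22}$$

*Step 4: iteration.* By (14), Step 3 applies at $T_0=0$, with $\lambda=1$ and $M\le X$. By (21), it applies indefinitely, with components 1 and 3 exchanged each time. Index the resulting quantities by $n$. Since $\sum_n\beta_n<\infty$, we have $X_n=\Theta(2^{-n})$. By (22),
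$$\|\theta(\tau)\|=\Theta(2^{-n})\qquad(T_n\le\tau\le T_{n+1}).\tag{23}$$
Also, $T_{n+1}\ge1/(8\beta_n)$. Hence (21) and (G2) give $\log^*T_n\ge n-O(1)$.

For the reverse bound, fix $n\ge1$ and label the components as in Step 3. The preceding locked interval lasted at least $X_{n-1}/(8h_{n-1})$ steps, and $\eta_2(T_n)=h_{n-1}/2$. Thus $X_n/\eta_2(T_n)\le CT_n$.

Since $M_n\le CX_n$, (18) provides an absolute $k_0$ such that, on $[T_n,T_L]$, we have $\Phi\le X_n/4$ whenever $\eta_2\le2^{-k_0}\eta_2(T_n)$. From then on, (15) and (22) fix the sign of $g_1$. The bound on $\Lambda$ in (18) shows that either this threshold or $T_L$ is reached within $CX_n/\eta_2(T_n)\le CT_n$ steps after $T_n$.

Component 1 therefore has no flips in $(CT_n,T_{n+1}]$, and so
$$\eta_1(T_{n+1})\ge2^{-CT_n}\eta_0.$$
By (3), $T_{n+1}\le e^{CT_n}$, and (G1) gives $\log^*T_n\le n+O(1)$. Together with (23), this proves the theorem. ∎

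The rates translate directly into prompt counts for a gradient-oracle user who stops inside a tolerance box. Let $\tau^*(\epsilon)$ be the first time at which $\|\theta(\tau)-\theta^*\|_\infty\le\epsilon$.

**Corollary 2 (Tower User Interaction Complexity).** In the setting of Theorem 2, as $\epsilon\to0$,
$$\log^*\tau^*(\epsilon)\le\frac{\ln(1/\epsilon)}{\ln(1/\rho)}+O(1).$$
For the orbits of Theorems 3 and 4, respectively,
$$\log^*\tau^*(\epsilon)=\frac{\ln(1/\epsilon)}{\ln\frac{\kappa+1}{\kappa-1}}+O(1)\qquad\text{and}\qquad\log^*\tau^*(\epsilon)=\log_2\frac1\epsilon+O(1).$$

*Proof.* Apply the upper error bounds at time $\tau^*(\epsilon)-1$ and the lower error bounds at time $\tau^*(\epsilon)$. ∎

## V. Conclusion

For a smooth strongly convex user, the ChatMPC loop always finds the preferred parameter. With two or more parameters, the worst-case number of prompts along tie-free orbits is a tower of height $\Theta(\log(1/\epsilon))$. No choice of decay factors or initial update sizes removes this tower, even when the condition number is arbitrarily close to one. Exponential convergence does remain valid for a user who compares each parameter with a fixed ideal value, which is the situation covered by the scalar argument of [1].

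These are worst-case results in exact arithmetic. The slow orbits fill an open set of initial points up to a null set, but the objectives rely on exact decoupling or exact cancellation, and we make no claim about generic objectives. The base of the rate is proved sharp only for two parameters. Its optimal value in higher dimensions, and the rate on a generic quadratic, remain open here.

## References

[1] Y. Miyaoka, M. Inoue, and J. M. Maestre, "Chat-driven reconfiguration of model predictive control," arXiv:2508.16913, 2025.

[2] H. Kesten, "Accelerated stochastic approximation," *Ann. Math. Statist.*, vol. 29, pp. 41–59, 1958.

[3] A. Plakhov and P. Cruz, "A stochastic approximation algorithm with multiplicative step size adaptation," arXiv:math/0503434, 2005.

[4] M. Riedmiller and H. Braun, "A direct adaptive method for faster backpropagation learning: The RPROP algorithm," in *Proc. IEEE Int. Conf. Neural Networks*, 1993, pp. 586–591.

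[5] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," arXiv:1608.04636, 2016.

[6] V. Leplat, S. Mayorga, R. Hildebrand, and A. Gasnikov, "Norm-constrained flows and sign-based optimization: Theory and algorithms," arXiv:2508.18510, 2025.

[7] A. Anikin, A. Gornov, T. Zarodnyuk, and A. Gasnikov, "Greedy sign-based box splitting: Exact solvable classes, sharp thresholds and order-oracle complexity," arXiv:2609.37444, 2026.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004, Section 2.1.

[9] H. H. Bauschke and J. M. Borwein, "Legendre functions and the method of random Bregman projections," *J. Convex Anal.*, vol. 4, pp. 27–67, 1997.

[10] E. de Klerk, F. Glineur, and A. B. Taylor, "On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions," *Optim. Lett.*, vol. 11, pp. 1185–1199, 2017; arXiv:1606.09365.
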